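# Heritability Retained by Signal Inclusion Under a Gaussian Genotype Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A pre-screening of SNPs is sometimes validated by estimating, on the same sample, the heritability of the retained and the discarded SNPs in a two-component mixed model. We find the limit of this estimate in a linear model with $n$ individuals and $m\ge n$ Gaussian genotypes, assuming a well-conditioned correlation matrix and heritability bounded away from one. Suppose that $m/n\to\infty$ and the $k$ smallest marginal $p$-values are retained, with $k$ at least of order $n$ and at most $m/2$. Then, whatever the genetic effects, the estimate for the retained SNPs is
$$\min\Big\{1,\ \frac{1+\sqrt{1+4k/n}}{4}\Big\}+o_P(1).$$
For independent SNPs, with $m$ and $k$ proportional to $n$ and $\lim (m-k)/n>1$, we obtain the limiting likelihood and the exact condition under which pure noise is declared 100% heritable. When the correlation matrix is known, the sum of the discarded squared effects can nevertheless be estimated from the same sample, for all cut-offs at once, with error $O_P(\sqrt m(\log m)^{3/2}/n)$. For independent SNPs and $m\le n^2$, this rate is optimal up to the logarithm. The estimator gives asymptotic control of an effect-weighted signal missing rate without conditions on sparsity or minimal signal intensity.

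## 1 Introduction

Polygenic analyses of genome-wide association studies (GWAS) often begin by discarding the SNPs with large marginal $p$-values. What is discarded cannot be recovered later, so it matters how much has been lost. Jeng, Zhang and Tzeng (2018) measure the loss by the signal missing rate (SMR), the probability that more than a fraction $\epsilon$ of the signals is left out. They propose a data-driven cut-off, AdSMR, to control it.

The signals in real data are unknown, so their study of human height uses a proxy. AdSMR retains 7,204 of 340,359 SNPs from 1,874 individuals. A mixed model with one variance component for the retained SNPs and one for the rest is then fitted to the same individuals by GCTA (Yang et al., 2011). The retained SNPs receive all of the estimated heritability, and this is read as evidence that few signals were missed.

In this paper, we ask what such a check measures. Does the fitted partition respond to the signals that were missed? If it does not, can the loss be estimated from the same sample in another way?

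It is well known that selection and estimation on one sample inflate explained variance (Wray et al., 2013; Yang et al., 2017). Fan, Guo and Hao (2012) quantify the effect for least squares and remove it by sample splitting. The closest work on mixed models is Bonnet et al. (2015), who maximize the likelihood after screening and stability selection. They note that keeping too many SNPs can cause overestimation, and they tune the selection by simulation. The asymptotic theory of the mixed-model estimator allows sparse or fixed effects (Jiang et al., 2016; Dicker and Erdogdu, 2016; Hu and Li, 2022; Wang and Lin, 2026), but it concerns SNPs chosen without reference to the trait. To our knowledge, the limit after screening has not been determined.

We determine it for Gaussian genotypes. First, for independent SNPs and proportional dimensions, we derive the limiting likelihood for any cut-off based on the $p$-values. An explicit condition then implies that the discarded SNPs receive zero heritability in the limit, however much they carry.

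Next, we let $m/n\to\infty$ and allow any well-conditioned correlation matrix. For lists of length at least of order $n$ and at most $m/2$, the effects and the correlations both drop out of the limit. The estimated heritability of the retained SNPs becomes a function of $k/n$ alone. It exceeds one half, and it equals one for $k\ge 2n$.

Finally, we show that the sample does contain the information that the check was meant to supply. For a known correlation matrix, a boundary correction estimates the discarded squared effects uniformly over cut-offs. Its rate matches a lower bound up to a logarithmic factor.

Section 2 presents the model and the results. Section 3 evaluates the formulas at the dimensions of the height study, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2 Heritability After Signal Inclusion

### 2.1 The Heritability Check

Let $X$ be an $n\times m$ matrix with independent $N(0,\Sigma)$ rows, where $\Sigma$ is a correlation matrix. The trait is
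$$y=X\beta+e,\qquad e\sim N(0,(1-h^2)I_n),\qquad h^2=\beta^T\Sigma\beta, \tag{2.1}$$
with $e$ independent of $X$. The vector $\beta$ is deterministic, and the signals are its $s$ nonzero coordinates. All parameters may vary with $n$, and limits are taken as $n\to\infty$. Throughout, we assume
$$m\ge n,\qquad \lambda^{-1}I\preceq\Sigma\preceq\lambda I,\qquad h^2\le \bar h^2 \tag{2.2}$$
for constants $\lambda\ge1$ and $\bar h\in(0,1)$. No block structure is required.

The marginal score statistics and their $p$-values are
$$z=X^Ty/\|y\|,\qquad p_j=2\bar\Phi(|z_j|).$$
Here $\bar\Phi=1-\Phi$, and $\Phi$ and $\phi$ are the standard normal distribution function and density. A *cut-off* is any function $k$ of the $p$-values. AdSMR with a fixed bounding sequence is an example, as are the Benjamini–Hochberg rule and a fixed $p$-value threshold. Let $S_1$ index the $k_1=k$ smallest $p$-values, and let $S_2$ index the other $k_2=m-k$.

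The check fits the working model $y\sim N(0,\sigma^2V_w)$, where
$$V_w=w_0I+w_1K_1+w_2K_2,\qquad K_g=X_{S_g}X_{S_g}^T/k_g,$$
and $w$ lies in the simplex $\Delta=\{w\ge0:w_0+w_1+w_2=1\}$. After $\sigma^2$ is profiled out, the estimate $\hat w$ maximizes
$$-\log(y^TV_w^{-1}y)-n^{-1}\log\det V_w \tag{2.3}$$
over those $w\in\Delta$ for which $V_w$ is nonsingular. The reported heritabilities of the retained and discarded SNPs are $\hat w_1$ and $\hat w_2$. Restricted maximum likelihood with deterministic covariates has the same form once the covariates are projected out of $X$ and $y$.

### 2.2 The Limit of the Check

#### 2.2.1 Independent SNPs and proportional dimensions

Assume first that
$$\Sigma=I,\qquad k_1/n\to\kappa_1\in(0,\infty),\qquad k_2/n\to\kappa_2\in(1,\infty), \tag{2.4}$$
where the limits are constants and convergence is in probability. The screening enters the likelihood through three quantities for each group:
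$$\frac1n\sum_{j\in S_g}(z_j^2-1),\qquad \sum_{j\in S_g}\beta_j^2,\qquad \frac1{\sqrt n}\sum_{j\in S_g}\beta_jz_j. \tag{2.5}$$
The first is observable. The second is the heritability that $\hat w_g$ is meant to estimate.

Define $\psi(a)=a+\log(1-a)$ and $\mathcal A=\{a\in[0,1)^2:\kappa_1a_1+\kappa_2a_2\le1\}$. For $a\in\mathcal A$, let $w(a)$ be the point of $\Delta$ proportional to
$$\Big(1-\kappa_1a_1-\kappa_2a_2,\ \ \frac{\kappa_1a_1}{1-a_1},\ \ \frac{\kappa_2a_2}{1-a_2}\Big).$$

**Theorem 2.1.** *Consider model (2.1) under (2.2) and (2.4). Suppose that the quantities in (2.5) converge in probability to constants $H_g$, $b_g$ and $c_g$, respectively, for $g=1,2$. Define*
$$\ell(a)=\log\Big\{1+a^TH+\frac{(a^Tc)^2}{1-a^Tb}\Big\}+\kappa_1\psi(a_1)+\kappa_2\psi(a_2). \tag{2.6}$$
*Then the distance from $\hat w$ to $\{w(a):a\text{ maximizes }\ell\text{ on }\mathcal A\}$ tends to zero in probability.*

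For a partition fixed in advance, one would have $H_g=c_g=b_g$. A stationary point of $\ell$ then has $w(a)=(1-b_1-b_2,b_1,b_2)$, which is the correct answer. Screening moves a large amount from $H_2$ to $H_1$, whether or not there are signals.

The next result describes the consequence. For $\kappa,x>0$, let
$$f(\kappa,x)=\min\Big\{1,\ \frac{\kappa x}{\sqrt{(\kappa+x)^2+4\kappa x^2}-x}\Big\}.$$

**Corollary 2.2.** *Consider model (2.1) under (2.2) and (2.4), with $h^2$ constant. Suppose that $n^{-1}\sum_{j\in S_1}(z_j^2-1)$ converges in probability to a constant $H_1>0$.*

*(i) If $\beta=0$, then $\hat w_1\to f(\kappa_1,H_1)$ and $\hat w_2\to0$ in probability.*

*(ii) For any $\beta$, if $H_1\ge h^2/(1-h^2)^2$, then $\hat w_2\to0$ in probability and $\hat w_1\ge f(\kappa_1,H_1)-o_P(1)$.*

*Moreover, $f(\kappa_1,H_1)=1$ if and only if $(\kappa_1-2)H_1\ge\kappa_1$.*

Let $v=1+H_1/\kappa_1$ be the limiting mean of $z_j^2$ over the retained SNPs. By part (i), a trait with no genetic basis is declared 100% heritable exactly when
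$$(\kappa_1-2)(v-1)\ge1 .$$
Part (ii) places no restriction on $b_2$, the heritability that the discarded SNPs really carry.

#### 2.2.2 A universal limit under dependence

In a GWAS, $m$ is usually much larger than $n$. In this regime we can allow dependence, and the limit no longer involves the trait. Define
$$f_\infty(\kappa)=\lim_{x\to\infty}f(\kappa,x)=\min\Big\{1,\ \frac{1+\sqrt{1+4\kappa}}4\Big\}.$$

**Theorem 2.3.** *Consider model (2.1) under (2.2), with $m/n\to\infty$. For any cut-off $k$ and any constants $c_0,\delta>0$,*
$$P\big(c_0n\le k\le m/2\ \text{ and }\ |\hat w_1-f_\infty(k/n)|>\delta\big)\to0 .$$

The theorem holds for every sequence $(\beta,\Sigma)$ satisfying (2.2), and $k/n$ need not converge. The bound $k\le m/2$ is part of the AdSMR algorithm. So, for lists in this range, the check asymptotically reports a function of the length of the list.

For example, take $\Sigma=I$, $k=2n$ and three traits:

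- With one causal SNP of fixed effect, the screening misses nothing with probability tending to one.
- With $m$ equal effects, it misses a fraction $1-2n/m\to1$ of the signals and of the heritability.
- With $\beta=0$, there is nothing to retain.

In all three cases, $\hat w_1\to1$ and $\hat w_2\to0$.

The correlations drop out because the retained SNPs are mostly extreme values of the noise. Under (2.2), two correlated statistics are rarely extreme together. Lemma A.3 gives the form of this fact that the likelihood requires.

### 2.3 Estimating and Controlling the Missed Effects

We now assume that $\Sigma$ is known. The squared effects discarded at threshold $t\in[0,\infty]$ sum to
$$M(t)=\sum_{j=1}^m\beta_j^2\,1\{|z_j|\le t\}.$$
When $\Sigma=I$, this is the missed heritability. In general, the genetic variance contributed by the discarded SNPs is between $M(t)/\lambda$ and $\lambda M(t)$.

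The ratio $M(t)/\|\beta\|^2$ is a false negative proportion in which each signal is weighted by its squared effect. If the nonzero effects have equal magnitude, it is the ratio $FN/s$ of missed signals to all signals. This is the ratio in the definition $SMR^\epsilon=P(FN/s>\epsilon)$.

Let $\tilde z=\Sigma^{-1}z$ and $\sigma_j^2=(\Sigma^{-1})_{jj}$. Put
$$\omega=\sqrt{\log m},\qquad \chi(x)=\frac{\sin\omega x}{\pi x},\qquad G_t(x)=\chi(x-t)-\chi(x+t),\qquad G_\infty=0 .$$
Our estimator is
$$\hat M(t)=\frac1n\sum_{j=1}^m\Big[(\tilde z_j^2-\sigma_j^2)1\{|z_j|\le t\}+2\tilde z_jG_t(z_j)-G_t'(z_j)\Big]. \tag{2.7}$$

The first term is a moment estimator of the kind studied by Dicker (2014), restricted to the discarded SNPs. By the identity of Stein (1981), its selection bias consists of density terms at $\pm t$, as in Tibshirani (2015). The other two terms estimate that bias with the sinc kernel, which Zhang (1997) used for normal mixtures. What we add is a bound that holds under dependence, for all effect vectors, and for all thresholds at once.

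**Theorem 2.4.** *Consider model (2.1) under (2.2), with $\Sigma$ known. There is a constant $C$, depending only on $\lambda$, such that*
$$P\Big(\sup_{0\le t\le\infty}|\hat M(t)-M(t)|>C\,\frac{\sqrt m(\log m)^{3/2}}{n}\Big)\to0 .$$

Because the bound is uniform, $\hat M$ can be evaluated at the threshold chosen by AdSMR or by any other rule. It can also be used to choose the threshold.

**Algorithm 1: Signal inclusion with weighted SMR control**

1. Compute $\hat M(\infty)$, and compute $\hat M(t)$ at $t=|z_1|,\dots,|z_m|$.
2. Set $\delta_n=\sqrt m(\log m)^2/n$.
3. Let $\hat t$ be the largest $|z_j|$ with $\hat M(|z_j|)\le\epsilon\hat M(\infty)-\delta_n$. Set $\hat t=0$ if there is none.
4. Retain the SNPs with $|z_j|>\hat t$.

**Corollary 2.5.** *Assume the conditions of Theorem 2.4, and fix $0<\epsilon'<\epsilon<1$. Then*
$$P\big(M(\hat t)>\epsilon\|\beta\|^2\big)\to0 .$$
*If also $h^2/\delta_n\to\infty$, then with probability tending to one, the retained list is no longer than the shortest top-ranked list that misses at most a fraction $\epsilon'$ of $\|\beta\|^2$.*

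The first statement needs no estimate of $s$ and no condition on sparsity or minimal intensity. For effects of equal magnitude it gives $SMR^\epsilon\to0$. When the data carry too little information, the algorithm achieves this by retaining everything.

The rate in Theorem 2.4 cannot be improved by more than the logarithm, even at a single threshold and with the individual-level data.

**Proposition 2.6.** *Consider model (2.1) with $\Sigma=I$ and $n\le m\le n^2$. Fix $t\in(0,\infty]$. There is a constant $c>0$ such that every estimator $\tilde M=\tilde M(X,y)$ satisfies*
$$\liminf_{n\to\infty}\ \sup_{\|\beta\|\le\bar h}P\big(|\tilde M-M(t)|>c\sqrt m/n\big)\ge 1/3 .$$

For $t=\infty$ this is the known bound for total heritability (Verzelen and Gassiat, 2018). Our proof is the usual second-moment argument (Ingster, Tsybakov and Verzelen, 2010). Together with Theorem 2.4, it shows that the missed heritability is at most logarithmically harder to estimate than the total.

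## 3 Implications for the Height Analysis

Table 1 evaluates our formulas at $n=1{,}874$ and $m=340{,}359$. For pure noise and $\Sigma=I$, we use $H_1=2(m/n)\,t\phi(t)$, where $2\bar\Phi(t)=k/m$. The last two rows are the list lengths that Jeng, Zhang and Tzeng (2018) report for AdSMR and for the MDR procedure. The entries are evaluations of limits, not simulations.

*Table 1: Limiting estimated heritability of the top $k$ SNPs for a trait with no genetic basis.*

| $k$ | $k/n$ | $H_1$ | $f(k/n,H_1)$ | $f_\infty(k/n)$ |
|---:|---:|---:|---:|---:|
| 100 | 0.05 | 0.75 | 32% | 53% |
| 500 | 0.27 | 2.9 | 53% | 61% |
| 2,000 | 1.07 | 9.0 | 79% | 82% |
| 7,204 | 3.84 | 23.4 | 100% | 100% |
| 110,778 | 59.1 | 87.9 | 100% | 100% |

At a given $k$, signals can only increase the limit $H_1$, since a shift in mean makes $|z_j|$ stochastically larger. For $k=7{,}204$, the condition in Corollary 2.2(ii) therefore holds for all $h^2\le0.8$. In our model, a list of this length receives all of the fitted heritability whether or not it contains the signals.

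We have not analyzed the height data, and the model does not reproduce the reported figure: it predicts 100% where the study reports 53.7%. Real genotypes are discrete, their correlations can be close to one, and the study's test statistics and fitting software differ in detail from our idealization. Our conclusion is only that a fitted partition favoring the retained SNPs is not, by itself, evidence of a low missing rate. It does not concern the theorems of that paper.

At these dimensions $\sqrt m/n\approx0.31$, so a precise same-sample estimate of the loss should not be expected for a general polygenic trait.

## 4 Conclusion and Further Discussion

In the Gaussian model (2.1)–(2.2) with $m\gg n$, and for lists with $c_0n\le k\le m/2$, the mixed-model heritability of marginally screened SNPs is asymptotically determined by the number retained. The failure lies in the estimator. With known correlations, the same statistics that define the list also estimate its loss, at nearly the rate available for total heritability.

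Several questions remain open. When $m/n\to\infty$ and $k<2n$, Theorem 2.3 does not say how $1-\hat w_1$ is divided between $\hat w_0$ and $\hat w_2$. Our limits do not cover selection by the Lasso, which uses more than the marginal statistics, and the proofs rely on Gaussian genotypes. Finally, the margin $\delta_n$ in Algorithm 1 is chosen for the asymptotic proof and is very conservative. Practical use would need a calibrated margin and an allowance for estimating $\Sigma$.

## Appendix

Section A.1 collects preliminaries. Sections A.2–A.6 prove the results of Section 2, and Sections A.7–A.8 prove two lemmas stated along the way. We write $N=n-1$, $\alpha=\Sigma\beta$, $\mu=\sqrt n\,\alpha$ and $\Gamma=\Sigma-\alpha\alpha^T$. By the Cauchy–Schwarz inequality, $(1-\bar h^2)\Sigma\preceq\Gamma\preceq\Sigma$. Also $\|\alpha\|^2\le\lambda$ and $\|\beta\|^2\le\lambda$. In inequalities, $c$ and $C$ denote positive constants that may change from line to line.

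### A.1 Preliminaries

We use three known facts.

**(F1) Deterministic equivalents.** Let $U$ be $N\times p$ with independent $N(0,\Omega)$ rows. Suppose that $p/N$ has a limit in $(0,\infty)$ and $\|\Omega\|$ is bounded. Let $u\in(0,1]$ be the unique solution of $u=1-N^{-1}\mathrm{tr}\{u\Omega(I+u\Omega)^{-1}\}$. For deterministic $q$ of bounded norm,
$$q^T(I+U^TU/N)^{-1}q=q^T(I+u\Omega)^{-1}q+o_P(1),$$
$$N^{-1}\log\det(I+U^TU/N)=N^{-1}\log\det(I+u\Omega)-\log u+u-1+o_P(1).$$
For the first statement see Rubio and Mestre (2011). Hachem, Loubaton and Najim (2007) give the second for the expectation, and the variance vanishes by the Gaussian Poincaré inequality.

**(F2) Extreme singular values.** The nonzero singular values of an $N\times p$ standard Gaussian matrix lie between $|\sqrt p-\sqrt N|-O_P(1)$ and $\sqrt p+\sqrt N+O_P(1)$. If $U$ has independent $N(0,\Omega)$ rows, $\|\Omega\|$ is bounded and $N/p\to0$, then $\|UU^T/p-(\mathrm{tr}\,\Omega/p)I\|=o_P(1)$. The latter follows from Bernstein's inequality on a net of the sphere. See Vershynin (2012).

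**(F3) Gaussian Hölder inequality** (Chen, Dafnis and Paouris, 2015, Theorem 1). Let $Y_1,\dots,Y_m$ be jointly Gaussian vectors whose joint covariance is at most $p\cdot\mathrm{diag}(\mathrm{Cov}\,Y_1,\dots,\mathrm{Cov}\,Y_m)$. Then, for nonnegative measurable $f_j$,
$$E\prod_jf_j(Y_j)\le\prod_j\{Ef_j(Y_j)^p\}^{1/p}.$$

In particular, let $z\sim N(\mu,\Sigma)$, and let $L=\sum_j1\{z_j\in B\}$ for a Borel set $B$. Then $Ee^{x(L-EL)}\le\exp\{\lambda^{-1}(e^{\lambda x}-1-\lambda x)EL\}$. Taking $x=\pm(EL)^{-1/2}$ gives
$$L/EL\to1\ \text{ in probability whenever } EL\to\infty. \tag{A.1}$$

The first lemma separates the screening from the rest of the genotype matrix.

**Lemma A.1.** *There is an orthogonal matrix $O=O(y)$ such that*
$$Oy=\|y\|e_1,\qquad OX=\begin{pmatrix}z^T\\ W\end{pmatrix},$$
*where $W$ has $N$ independent $N(0,\Gamma)$ rows and is independent of $z$. The law of $z$ is contiguous to $N(\mu,\Sigma)$.*

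*Proof.* Gaussian regression of $X$ on $y$ gives $X=y\alpha^T+\Xi$, where $\Xi$ is independent of $y$ and has independent $N(0,\Gamma)$ rows. Take $O$ with first row $y^T/\|y\|$. Then $O\Xi$ has the law of $\Xi$ and is independent of $y$. This proves the first claim and shows that $z\mid y\sim N(\|y\|\alpha,\Gamma)$.

If $h=0$, then $z\sim N(\mu,\Sigma)$ exactly. Otherwise, consider $\Sigma^{-1/2}(z-\mu)$. Its component orthogonal to $\Sigma^{1/2}\beta$ is standard normal and independent of the remaining coordinate. That coordinate is $h(\|y\|-\sqrt n)+\sqrt{1-h^2}\,Z$, with $Z$ standard normal and independent of $y$. It is tight and has a uniformly bounded density. The likelihood ratio with respect to $N(\mu,\Sigma)$ is the ratio of this density to $\phi$. It is therefore tight under the true law, which gives contiguity. $\square$

A statement about $z$ that holds with probability tending to one may thus be proved under $N(\mu,\Sigma)$. For example, $\|z\|^2=m+\|\mu\|^2+o_P(m)$. Put $v_g=\|z_{S_g}\|^2/k_g$. Since $v_2\le\|z\|^2/m\le v_1$, with probability tending to one
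$$v_1\ge1/2,\qquad v_2\le C. \tag{A.2}$$

**Reduction to deterministic $z$.** Countably many limits in probability hold almost surely along a subsequence of any given subsequence. Since $W$ is independent of $z$, we may condition on $z$ and use dominated convergence. It therefore suffices to prove Theorems 2.1 and 2.3 and Corollary 2.2 for deterministic sequences $(z,k)$ that have the properties assumed or established for $z$. Along further subsequences, we may also assume that bounded quantities converge.

**The likelihood.** We work in the coordinates of Lemma A.1. Let $W_g$ be the columns of $W$ in $S_g$, and let $\Gamma_g$ be the corresponding principal submatrix of $\Gamma$. The lower right $N\times N$ block of $V_w$ is
$$B_w=w_0I+\sum_{g=1}^2w_gW_gW_g^T/k_g .$$
Its Schur complement in $V_w$ is
$$Q(w)=\min_{x\in\mathbb R^N}\Big\{w_0(1+\|x\|^2)+\sum_{g=1}^2w_g\|z_{S_g}-W_g^Tx\|^2/k_g\Big\}. \tag{A.3}$$
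We have $y^TV_w^{-1}y=\|y\|^2/Q(w)$ and $\det V_w=Q(w)\det B_w$. Hence (2.3) equals $(N/n)\log F_n(w)$ plus a term free of $w$, where
$$F_n(w)=\frac{Q(w)}{v_1(\det B_w)^{1/N}} .$$

For $w_0>0$, let $D$ be diagonal with $D_{jj}=w_g/(w_0k_g)$ for $j\in S_g$. The Woodbury and Sylvester identities give
$$\begin{aligned}
Q(w)&=w_0\big\{1+z^TD^{1/2}(I+D^{1/2}W^TWD^{1/2})^{-1}D^{1/2}z\big\},\\
\det B_w&=w_0^N\det(I+D^{1/2}W^TWD^{1/2}).
\end{aligned} \tag{A.4}$$

### A.2 Proof of Theorem 2.1

The maximizer may lie on the boundary of $\Delta$, and $V_w$ can be singular there. The following lemma shows that limits in the relative interior $\Delta^\circ$ are enough.

**Lemma A.2.** *Let $(z,k)$ be deterministic and satisfy (A.2), $k/n\to\kappa\in(0,\infty)$ and $\liminf k_2/n>1$. Suppose that $F_n(w)\to F(w)$ in probability for each $w\in\Delta^\circ$, with $0<\sup F<\infty$. Let $\mathcal M$ be the set of limit points of sequences in $\Delta^\circ$ along which $F\to\sup F$. Then the distance from $\hat w$ to $\mathcal M$ tends to zero in probability.*

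Fix $w\in\Delta^\circ$, and apply (F1) to (A.4) with
$$\Omega=ND^{1/2}(I-\beta\beta^T)D^{1/2},\qquad q=D^{1/2}z .$$
The norm of $q$ is bounded because $\|z\|^2=O(n)$. The rank-one term in $\Omega$ does not affect the limits of the normalized trace and log determinant. So $u$ converges to the solution of
$$u=1-\kappa_1a_1-\kappa_2a_2,\qquad \frac{a_g}{1-a_g}=\frac{uw_g}{\kappa_gw_0}. \tag{A.5}$$
These equations define a bijection from $\Delta^\circ$ to the interior of $\mathcal A$, with inverse $a\mapsto w(a)$.

Let $A=NuD(I+NuD)^{-1}$. Its diagonal entries in $S_g$ tend to $a_g$. The Sherman–Morrison formula gives
$$q^T(I+u\Omega)^{-1}q=\frac{z^T(A^{-1}-\beta\beta^T)^{-1}z}{Nu}=\frac1{Nu}\Big\{z^TAz+\frac{(\beta^TAz)^2}{1-\beta^TA\beta}\Big\}.$$
Since $z^TAz/N\to\sum_ga_g(\kappa_g+H_g)$, equations (A.4) and (A.5) yield, in probability,
$$Q(w)\to\frac{w_0}{u}\Big\{1+a^TH+\frac{(a^Tc)^2}{1-a^Tb}\Big\},\qquad
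(\det B_w)^{1/N}\to\frac{w_0}{u}\exp\Big\{-\sum_g\kappa_g\psi(a_g)\Big\}.$$
Thus $F(w(a))=e^{\ell(a)}/\lim v_1$.

The function $e^\ell$ is continuous on $\mathcal A$, equals one at the origin, and tends to zero as either $a_g\to1$. Every maximizing sequence therefore has a subsequence converging to a maximizer in $\mathcal A$. Since $w(\cdot)$ is continuous on $\mathcal A$, Lemma A.2 completes the proof. $\square$

### A.3 Proof of Corollary 2.2

We first show that the third quantity in (2.5), which equals $n^{-1}\sum_{j\in S_g}\mu_jz_j$, is at least $-o_P(1)$. Under $N(\mu,I)$, condition on $|z_1|,\dots,|z_m|$. This fixes $S_g$. With $x_j=|\mu_jz_j|$, the terms $\mu_jz_j$ are conditionally independent, with means $x_j\tanh x_j\ge0$ and variances $x_j^2/\cosh^2x_j\le1$. The claim follows from Chebyshev's inequality, as $m/n^2\to0$.

Also $(\|z\|^2-m)/n\to h^2$ and $\beta^Tz/\sqrt n\to h^2$ in probability. After the reduction in Section A.1, Theorem 2.1 therefore applies with
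$$H_1+H_2=b_1+b_2=c_1+c_2=h^2,\qquad b_g\ge0,\quad c_g\ge0 .$$

Put $\tau=a^Tc/(1-a^Tb)$, so that $0\le\tau\le h^2/(1-h^2)$. The derivative in $a_2$ of the expression in braces in (2.6) is
$$H_2+2\tau c_2+\tau^2b_2\ \le\ h^2(1+\tau)^2-H_1\ \le\ \frac{h^2}{(1-h^2)^2}-H_1\ \le\ 0 .$$
This covers both (i) and (ii). Since $\psi$ is strictly decreasing, every maximizer has $a_2=0$. Hence $\hat w_2\to0$.

Write $\kappa=\kappa_1$ and $\ell_0(a)=\log(1+aH_1)+\kappa\psi(a)$ for $a\in[0,1)$. This function is strictly concave. Its maximizer $a_0$ is the positive root of
$$\kappa H_1a^2+(\kappa+H_1)a-H_1=0 .$$
Evaluating the quadratic at $1/\kappa$ shows that $\kappa a_0\ge1$ if and only if $(\kappa-2)H_1\ge\kappa$. In that case the maximizer subject to $\kappa a\le1$ is $1/\kappa$, and $w_1=1$.

Otherwise, put $x=\kappa a_0/(1-a_0)$. Stationarity gives $x=H_1/(1+a_0H_1)$, so
$$w_1(a_0,0)=\frac{x}{1-\kappa a_0+x}=\frac{x}{1+a_0x}=\frac{H_1}{1+2a_0H_1}=\frac{\kappa H_1}{\sqrt{(\kappa+H_1)^2+4\kappa H_1^2}-H_1}.$$
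Squaring shows that the last expression is at least one exactly when $H_1|\kappa-1|\ge\kappa+H_1$, that is, when $(\kappa-2)H_1\ge\kappa$. This proves (i) and the final assertion.

For general $\beta$, the difference
$$\ell(a,0)-\ell_0(a)=\log\Big\{1+\frac{a^2c_1^2}{(1-ab_1)(1+aH_1)}\Big\}$$
is nondecreasing in $a$. So every maximizer is at least $\min(a_0,1/\kappa)$. Since $w_1(a,0)$ increases with $a$, part (ii) follows. $\square$

### A.4 Proof of Theorem 2.3

Let $q=z_{S_1}/\|z_{S_1}\|$, padded with zeros when it is regarded as a vector in $\mathbb R^m$.

**Lemma A.3.** *Suppose that $m/n\to\infty$ and $k=\lceil\kappa n\rceil$ for a constant $\kappa>0$. Then, in probability,*
$$v_1\to\infty,\qquad n^{-1}\|\Gamma_1-I\|_F^2\to0,\qquad \|(\Gamma_1-I)q\|\to0. \tag{A.6}$$

Since $\|\mu\|^2=o(m)$, we also have $\|z\|^2/m\to1$. By (A.1), the fraction of indices with $|z_j|\le0.7$ tends to $2\Phi(0.7)-1>1/2$. We reduce to deterministic $z$ having these two properties and satisfying Lemma A.3 for all rational $\kappa$. We may assume that $k\le m/2$ and $k/n\to\kappa\in[c_0,\infty]$.

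**Case $\kappa<\infty$.** We first check that (A.6) holds for this $k$. Take a rational $\kappa'>\kappa$, and let $q'$ correspond to $k'=\lceil\kappa'n\rceil$. The first two statements pass from $k'$ to $k$ by monotonicity. The coordinates dropped in passing from $k'$ to $k$ are the smallest, so $\|q-q'\|\le2\sqrt{1-k/k'}$. Letting $\kappa'\downarrow\kappa$ gives the third statement.

Fix $w\in\Delta^\circ$ and put $\rho=w_0+w_2$. We have $E\|W_2z_{S_2}\|^2\le\lambda Nk_2v_2$ and $\mathrm{tr}\,\Gamma_2/k_2\to1$. Together with (F2), these give
$$\|K_2-\mathrm{diag}(v_2,I_N)\|=o_P(1).$$
The minimizer $x$ in (A.3) satisfies $x^TB_wx\le(V_w)_{11}\le Cv_1$, so $\|x\|^2\le Cv_1/w_0$. The same bound holds at $(\rho,w_1,0)$. Replacing $w$ by $(\rho,w_1,0)$ therefore changes $Q$ by $O(1)+o_P(v_1)$, and it changes $F_n$ by $o_P(1)$.

Now apply (F1) to (A.4) at $(\rho,w_1,0)$, with $\Omega=\{Nw_1/(\rho k)\}\Gamma_1$. By (A.6), $\Gamma_1$ may be replaced by $I$ in the trace, the log determinant and the quadratic form. Define $u$ and $a$ by $u=1-\kappa a$ and $a/(1-a)=uw_1/(\kappa\rho)$. Then, in probability,
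$$Q/v_1\to w_1(1-a),\qquad (\det B)^{1/N}\to(\rho/u)e^{-\kappa\psi(a)}.$$
Hence
$$F(w)=\kappa a\,e^{\kappa\psi(a)} .$$

The map $w_1\mapsto a$ is an increasing bijection from $(0,1)$ to $(0,\min(1,1/\kappa))$. The function $\log a+\kappa\psi(a)$ is strictly concave on $(0,1)$. Its maximizer solves $\kappa a^2=1-a$, so it is $a_*=2/(1+\sqrt{1+4\kappa})$.

If $\kappa\ge2$, then $a_*\ge1/\kappa$, and maximizing sequences have $w_1\to1$. If $\kappa<2$, then $a_*$ is in the range of the map. At this point $\kappa a_*/(1-a_*)=1/a_*$ and $u=2-1/a_*$, so
$$w_1=\frac{1/a_*}{u+1/a_*}=\frac1{2a_*}=\frac{1+\sqrt{1+4\kappa}}4 .$$
Lemma A.2 gives $\hat w_1\to f_\infty(\kappa)$.

**Case $\kappa=\infty$.** Both $k_1/n$ and $k_2/n$ diverge. By (F2), $\|B_w-I\|=o_P(1)$ uniformly on $\Delta$. Also $\|W_gz_{S_g}\|/k_g=o_P(\sqrt{v_1})$ for $g=1,2$. So, uniformly on $\Delta$,
$$F_n(w)=(w_0+w_1v_1+w_2v_2)/v_1+o_P(1).$$
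The smaller half of the $z_j^2$ are at most $0.49$, while their overall mean tends to one. As $k\le m/2$, it follows that $v_1\ge3/2$ for large $n$. Also $v_2\le1+o(1)$. Therefore $F_n(w)\le w_1+\frac23(1-w_1)+o_P(1)$ uniformly, whereas $F_n(0,1,0)\to1$. This forces $\hat w_1\to1$. $\square$

### A.5 Proofs of Theorem 2.4 and Corollary 2.5

By Lemma A.1 we may take $z\sim N(\mu,\Sigma)$. Put $\theta=\sqrt n\beta$ and $\xi=\tilde z-\theta$. Then $\xi\sim N(0,\Sigma^{-1})$, $\mathrm{Cov}(\xi,z)=I$ and $\|\theta\|^2\le\lambda m$. We have $n\{\hat M(t)-M(t)\}=\sum_je_j(t)$, where
$$e_j(t)=(2\theta_j\xi_j+\xi_j^2-\sigma_j^2)1\{|z_j|\le t\}+2(\theta_j+\xi_j)G_t(z_j)-G_t'(z_j).$$

**Bias.** Given $z_j$, the means of $\xi_j$ and $\xi_j^2-\sigma_j^2$ are $z_j-\mu_j$ and $(z_j-\mu_j)^2-1$. For bounded measurable $g$, it follows that
$$E\{\xi_jg(z_j)\}=(g*\phi)'(\mu_j),\qquad E\{(\xi_j^2-\sigma_j^2)g(z_j)\}=(g*\phi)''(\mu_j).$$
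For $g=1_{[-t,t]}$, we have $(g*\phi)'(x)=\phi(x+t)-\phi(x-t)$. Let $r=\chi*\phi-\phi$ and $R_t(x)=r(x-t)-r(x+t)$. Collecting terms gives
$$Ee_j(t)=2\theta_jR_t(\mu_j)+R_t'(\mu_j).$$
The Fourier transform of $\chi$ is $1_{[-\omega,\omega]}$. For $\omega\ge1$, both $|r|$ and $|r'|$ are therefore at most $\pi^{-1}\int_\omega^\infty xe^{-x^2/2}dx\le m^{-1/2}$. Since $\sum_j|\theta_j|\le Cm$, we get $|\sum_jEe_j(t)|\le C\sqrt m$.

**Concentration at a fixed threshold.** The pair $(z_j,\xi_j)$ may be degenerate, so we add noise before using (F3). Let $\zeta\sim N(0,I)$ be independent of $z$. Define $e_j^*$ as $e_j$ with $\xi_j+\zeta_j$ in place of $\xi_j$ and $\sigma_j^2+1$ in place of $\sigma_j^2$. Then $E(e_j^*\mid z)=e_j$.

Since $\sigma_j^2\ge1$, each pair $Y_j=(z_j,\xi_j+\zeta_j)$ has covariance at least $I/3$. The joint covariance of all the pairs has norm at most $\lambda+2$. So (F3) applies with $p=3(\lambda+2)$.

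We have $|G_t|\le C\omega$ and $|G_t'|\le C\omega^2$. Thus $e_j^*-Ee_j^*$ is the sum of a centered sub-Gaussian variable of norm at most $C\omega|\theta_j|$ and a centered sub-exponential variable of norm at most $C\omega^2$. Jensen's inequality and (F3) give, for $|x|\le c/\omega^2$,
$$E\exp\Big\{x\sum_j(e_j-Ee_j)\Big\}\le\exp\Big\{Cx^2\omega^4\sum_j(1+\theta_j^2)\Big\}\le\exp(Cx^2\omega^4m).$$
Take $x=\pm\omega^{-2}\sqrt{(\log m)/m}$. With the bias bound, this shows that for a large enough constant $C$ and large $m$,
$$P\Big(\Big|\sum_je_j(t)\Big|>C\sqrt m(\log m)^{3/2}\Big)\le m^{-5}. \tag{A.7}$$

**Uniformity.** Apply (A.7) and a union bound to the multiples of $m^{-3}$ in $[0,m]$. With probability tending to one,
$$\max_j|\xi_j|\le C\sqrt{\log m},\qquad \max_j|z_j|\le m/2,\qquad \sum_j|\tilde z_j|\le Cm,$$
and no two of the $|z_j|$ are within $m^{-3}$ of each other. The last claim holds because $\mathrm{Var}(z_i\pm z_j)\ge2/\lambda$ for $i\ne j$.

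On this event, at most one indicator changes between adjacent grid points. That changes $\sum_je_j$ by at most $C\sqrt{m\log m}$. The terms involving $G_t$ have total derivative in $t$ at most $C\omega^3m$, so their change is negligible. For $t\ge m$, every indicator equals one, and the terms involving $G_t$ sum to $O(\omega)$, because $|\chi(x)|+|\chi'(x)|\le C\omega/|x|$ for $|x|\ge1$. This proves Theorem 2.4.

For the corollary, note that $\sup_t|\hat M(t)-M(t)|\le\delta_n/2$ with probability tending to one. On this event, either $\hat t=0$, in which case $M(\hat t)=0$ almost surely, or
$$M(\hat t)\le\epsilon\hat M(\infty)-\delta_n/2\le\epsilon\|\beta\|^2 .$$
If $h^2/\delta_n\to\infty$, then $(\epsilon-\epsilon')\|\beta\|^2\ge2\delta_n$ for large $n$. Every $t$ with $M(t)\le\epsilon'\|\beta\|^2$ then satisfies the inequality in Step 3 of the algorithm. This gives the second statement. $\square$

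### A.6 Proof of Proposition 2.6

Let $h^2=\gamma\sqrt m/n$, where $\gamma\le\min(1/2,\bar h^2)$ is a small constant. Let $\beta$ have independent coordinates equal to $\pm h/\sqrt m$ with equal probability, and let $\beta'$ be an independent copy. Write $L_\beta$ for the likelihood ratio of $(X,y)$ against $\beta=0$.

One observation has covariance $I+J_\beta$, where $J_\beta=\begin{pmatrix}0&\beta\\ \beta^T&0\end{pmatrix}$. A Gaussian integral gives
$$E_0(L_\beta L_{\beta'})=\det(I-J_\beta J_{\beta'})^{-n/2}=(1-\beta^T\beta')^{-n}\le\exp(2n|\beta^T\beta'|).$$
Here $n\beta^T\beta'$ is $\gamma m^{-1/2}$ times a sum of $m$ independent signs. The expectation of the right side is thus at most $1+C\gamma$. For small $\gamma$, the total variation distance between the mixture and the null law is at most $1/4$.

Under the null, $M(t)=0$. Under each alternative, $\mu_j^2=\gamma/\sqrt m\to0$, so Lemma A.1 and (A.1) give $M(t)=h^2\{2\Phi(t)-1+o_P(1)\}$. Take $c=\gamma\{2\Phi(t)-1\}/3$, and reject the null when $\tilde M>c\sqrt m/n$. The two error probabilities of this test sum to at least $3/4$. Each is at most the supremum in the proposition plus $o(1)$. $\square$

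### A.7 Proof of Lemma A.2

Write $\rho=w_0+w_2$ and $\Delta_\eta=\{w\in\Delta:\rho\ge\eta\}$. By (F2) and (A.2), with probability tending to one,
$$cI\preceq W_2W_2^T/k_2\preceq CI,\qquad W_1W_1^T/k\preceq CI,\qquad K_2\preceq CI .$$
If $\kappa>1$, we also have $W_1W_1^T/k\succeq cI$. We work on this event.

**Away from the vertex $(0,1,0)$.** Fix $\eta>0$, or take $\eta=0$ if $\kappa>1$. On $\Delta_\eta$ we have $c_\eta I\preceq B_w\preceq CI$. Hence $N^{-1}\log\det B_w$ is bounded and Lipschitz there, uniformly in $n$.

The minimizer in (A.3) satisfies $x^TB_wx\le(V_w)_{11}\le Cv_1$, so $\|x\|^2\le C_\eta v_1$. Thus $Q/v_1$ is a minimum of linear functions of $w$ with bounded coefficients. It follows that $F_n$ is bounded and Lipschitz on $\Delta_\eta$, uniformly in $n$. Consequently $F$ extends continuously to $\Delta_\eta$, and
$$\sup_{\Delta_\eta}|F_n-F|=o_P(1). \tag{A.8}$$

**Near the vertex, when $\kappa\le1$.** Let $\rho\le\eta\le1/2$ and $d=(1-k/N)_+$. Let $Q_1(\rho)$ be the Schur complement for the matrix $\rho I+K_1$. It is nondecreasing in $\rho$, and for $\rho>0$,
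$$Q_1(\rho)=\rho\big\{1+z_{S_1}^T(k\rho I+W_1^TW_1)^{-1}z_{S_1}\big\}.$$
Since $V_w\preceq C(\rho I+K_1)$, we have $Q(w)\le CQ_1(\rho)$. Also $B_w\succeq c(\rho I+W_1W_1^T/k)$.

By Bartlett's decomposition, the product of the nonzero eigenvalues of $W_1W_1^T/k$ is at least
$$c^N\prod_{i=0}^{\min(k,N)-1}\frac{\chi^2_{\max(k,N)-i}}{k},$$
where the chi-squared variables are independent. The logarithm of this bound, divided by $N$, has mean bounded below and vanishing variance. So with probability tending to one, simultaneously for all $\rho\le\eta$,
$$F_n(w)\le C\rho^{-d}Q_1(\rho)/v_1, \tag{A.9}$$
where $\rho^{-d}=1$ if $d=0$.

If $d>0$, then $z_{S_1}^T(W_1^TW_1)^{-1}z_{S_1}$ has the law of $z_{S_1}^T\Gamma_1^{-1}z_{S_1}/\chi^2_{N-k+1}$. Hence $Q_1(\rho)/v_1\le\rho Z_n/d$ for a tight sequence $Z_n$ that does not depend on $\rho$ or $\eta$. In (A.9), use $Q_1(\rho)\le Q_1(\rho)^dQ_1(\eta)^{1-d}$ and $d^{-d}\le e^{1/e}$. This gives
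$$\sup_{\rho\le\eta}F_n(w)\le O_P(1)\,\{Q_1(\eta)/v_1\}^{1-d}, \tag{A.10}$$
with the $O_P(1)$ factor free of $\eta$. If $d=0$, (A.10) follows directly from (A.9).

To bound $Q_1(\eta)$, apply (F1) with $\Omega=N\Gamma_1/(k\eta)$, whose eigenvalues lie in $[c/\eta,C/\eta]$. Put $x=u/\eta$. Since $k/N\le1+o(1)$, the equation for $u$ gives $\eta x\ge(1+Cx)^{-1}-o(1)$. So $x\ge c\eta^{-1/2}$ for small $\eta$ and large $n$. Therefore
$$Q_1(\eta)/v_1\le2\eta+(1+cx)^{-1}+o_P(1)\le C\sqrt\eta+o_P(1).$$
Now $1-d\to\kappa>0$, and $F$ is positive at some interior point. So (A.10) shows that
$$\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}P(\hat w\notin\Delta_\eta)=0 .$$

**Conclusion.** For every $\kappa$, these bounds and (A.8) give $F(\hat w)\to\sup F$ in probability. By compactness of $\Delta$ and continuity of the extension, $F$ stays bounded away from its supremum outside any neighborhood of $\mathcal M$. The lemma follows. $\square$

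### A.8 Proof of Lemma A.3

We may take $z\sim N(\mu,\Sigma)$. Choose deterministic $t>t'$ so that $T=\{j:|z_j|>t\}$ and $T'=\{j:|z_j|>t'\}$ have expected sizes $\kappa n$ and $2\kappa n$. Then $2m\bar\Phi(t)\le\kappa n$, so $t\to\infty$. The sets $S_1$, $T$ and $T'$ are all top-ranked lists. By (A.1), $|S_1\triangle T|=o_P(n)$, and $S_1\subset T'$ with probability tending to one.

**Conditional independence.** Let $\sigma^2=1/(2\lambda)$. Write $z=\nu+\sigma\zeta$, where $\zeta\sim N(0,I)$ is independent of $\nu\sim N(\mu,\Sigma-\sigma^2I)$. Fix $\gamma\in(0,1/2)$ with $(1-2\gamma)^2>1-\sigma^2$, and let $J=\{j:|\nu_j|\le(1-\gamma)t\}$. Then
$$E|J^c|\le\frac{\|\mu\|^2}{\gamma^2t^2}+2m\bar\Phi\Big(\frac{(1-2\gamma)t}{\sqrt{1-\sigma^2}}\Big)=o(n).$$

Define $g_j=\mathrm{sign}(z_j)1\{j\in T\cap J\}$, $\pi_j=P(j\in T'\mid\nu)$ and $\Pi=\sum_j\pi_j$. Then $E\Pi=2\kappa n$. Given $\nu$, the coordinates of $z$ are independent, and
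$$P(g_j\ne0\mid\nu)\le\min(\pi_j,\delta),\qquad \delta=2\bar\Phi(\gamma t/\sigma)\to0 .$$
In particular, $\bar g=E(g\mid\nu)$ satisfies $\|\bar g\|^2\le\delta\Pi$.

Let $R=\Sigma-I$, so that $\|R\|\le\lambda$. The diagonal of $R$ is zero, so $(Rg)_i$ is conditionally independent of $z_i$. Therefore
$$\begin{aligned}
E\Big\{\sum_{i\in T'}(Rg)_i^2\,\Big|\,\nu\Big\}&\le\sum_i\pi_i\Big\{(R\bar g)_i^2+\delta\sum_jR_{ij}^2\Big\}\le2\lambda^2\delta\Pi,\\
E\Big\{\sum_{i\in T'}\sum_jR_{ij}^2g_j^2\,\Big|\,\nu\Big\}&\le\lambda^2\delta\Pi,\\
E\{(\alpha^Tg)^2\mid\nu\}&\le\lambda\delta(\Pi+1).
\end{aligned} \tag{A.11}$$
The three quantities inside the expectations are thus $o_P(n)$.

**The retained statistics.** We have $(|z_j|-t)_+\le|\mu_j|+(|z_j-\mu_j|-t)_+$, and hence
$$E\sum_j(|z_j|-t)_+^2\le2\|\mu\|^2+Cm\bar\Phi(t)=O(n).$$
Consider the vector $z_{S_1}/t$, padded with zeros. Clipping its coordinates to $[-1,1]$ moves it by $O_P(\sqrt n/t)$ in norm. The clipped vector agrees with $g$ outside $(S_1\triangle T)\cup J^c$, a set of size $o_P(n)$. So
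$$\|z_{S_1}/t-g\|=o_P(\sqrt n),\qquad \|g\|^2=\kappa n+o_P(n).$$
It follows that $v_1=t^2\{1+o_P(1)\}\to\infty$ and $\|q-g/\sqrt{\kappa n}\|=o_P(1)$.

Finally, $\Gamma_1-I$ is the restriction of $R-\alpha\alpha^T$ to $S_1$. The first and third bounds in (A.11) give $\|(\Gamma_1-I)q\|=o_P(1)$. On the event $S_1\subset T'$, the second gives
$$\|\Gamma_1-I\|_F^2\le2\sum_{i\in T'}\sum_jR_{ij}^2g_j^2+2\lambda^2|S_1\setminus(T\cap J)|+2\lambda^2=o_P(n).\qquad\square$$
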